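# The optimal ellipsoid for the Gaussian trimmed log-likelihood, from one pointwise inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brécheteau's $m$-PLM summarises a probability distribution by $m$ ellipsoids, selected through a trimmed log-likelihood. She proved that, for a Gaussian distribution and $m=1$, the method returns the true mean and an explicit multiple of the true covariance matrix. We give a shorter proof, valid in every dimension and at every trimming level, with uniqueness whenever it holds. The trimming is handled by integrating one tangent-line inequality for the exponential. As an independent complement, we give conditions under which the associated Lloyd-type algorithm stops at a local optimum.

## 1 Introduction

Consider a distribution $P$ on $\mathbb R^d$ that is concentrated near a shape $\mathcal M$. The distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot [6] is a substitute for the distance to $\mathcal M$ that tolerates outliers. Brécheteau and Levrard [3] approximated its sublevel sets by unions of $m$ balls. In [1], Brécheteau replaced the balls by ellipsoids, which can follow the directions of $\mathcal M$. The resulting function is the $m$-PLM; see [2] for the use of such functions in clustering.

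The result showing that these ellipsoids have the right shape is Theorem 5 of [1], which we take as the main theorem of that paper. It states that for $m=1$ and $P=\mathcal N(\mu_0,\Sigma_0)$, the optimal center is $\mu_0$ and the optimal matrix is an explicit multiple of $\Sigma_0$.

The only proof that we know is the original one. It first fixes the center with a separate lemma. It then writes a Mahalanobis DTM as an integral of quantiles and passes from quantiles to distribution functions. These are compared, at every radius, through the Gaussian masses of a ball and an ellipsoid of equal volume. The last comparison is Okamoto's inequality [10]. A related optimisation problem, for the minimum covariance determinant, was solved by Butler, Davies and Jhun [5].

We replace this whole sequence of steps by the pointwise inequality (4) below. It holds for an arbitrary trimming set, so the center needs no preliminary treatment. What we keep from [1] is the reduction to the standard Gaussian and the final elementary step, which separates the determinant and uses the inequality of arithmetic and geometric means.

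The ideas behind (4) are classical. Bounding a trimmed integral by the integral of a positive part is the Neyman–Pearson device, familiar from the work of Rockafellar and Uryasev [11]. The comparison of the two positive parts is a case of the Hardy–Littlewood rearrangement inequality [8]. Proving such a comparison from the tangent to a convex function is standard in optimal transport [4], and for the exponential it is the usual proof of Gibbs' inequality. García-Escudero et al. [7] also apply Gibbs' inequality to trimmed likelihoods. They condition on the trimming set, which leaves a normalisation term, and they rely on [5] for the Gaussian optimum. Our proof uses no result from these works.

Section 2 gives the definitions. Section 3 states the main theorem, whose entire proof is Section A. Section 4 and Section B concern the algorithm and are not needed for that proof.

## 2 The trimmed distributions

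Let $\Xi$ be the set of symmetric positive definite $d\times d$ matrices. For $\Sigma\in\Xi$, write $q_\Sigma(y)=y^T\Sigma^{-1}y$. The Euclidean norm is $|y|$, and $t_+=\max(t,0)$. The density $p_\theta$ of $\mathcal N(\mu,\Sigma)$, for $\theta=(\mu,\Sigma)$, satisfies
$$-2\log p_\theta(y)=d\log(2\pi)+\log\det\Sigma+q_\Sigma(y-\mu).$$

Let $P$ have a finite second moment and let $h\in(0,1)$. As in [1], $\tilde P_{\theta,h}$ is the normalised part of $P$ of mass $h$ on which $p_\theta$ is largest. Precisely, it is a probability measure with $h\tilde P_{\theta,h}\le P$ such that, for some $t$, the measure $h\tilde P_{\theta,h}$ equals $P$ on $\{q_\Sigma(\cdot-\mu)<t\}$ and vanishes on $\{q_\Sigma(\cdot-\mu)>t\}$. At the endpoints, $\tilde P_{\theta,1}=P$ and $\tilde P_{\theta,0}$ is the Dirac mass at $\mu$.

For a non-degenerate Gaussian $P$ and $h\in(0,1)$, the measure $\tilde P_{\theta,h}$ is simply $P$ conditioned on the ellipsoid
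$$E_\theta=\{y\mid q_\Sigma(y-\mu)\le t\},\qquad P(E_\theta)=h.$$

The trimmed log-likelihood at $\theta$ is $\int\log p_\theta\,\mathrm d\tilde P_{\theta,h}$, and the DTM is given by
$$\mathrm d^2_{P,h}(x)=\int|y-x|^2\,\mathrm d\tilde P_{(x,I_d),h}(y).$$

## 3 Optimal approximation of the trimmed log-likelihood

### 3.1 The criterion

The cost of a point $x$ for the parameter $\theta=(\mu,\Sigma)$ is
$$C_\theta(x)=\log\det\Sigma+\int q_\Sigma(x-y)\,\mathrm d\tilde P_{\theta,h}(y).$$

**Definition 1.** A codebook $\boldsymbol\theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^d\times\Xi)^m$ is *optimal* if it minimises
$$J_P(\boldsymbol\theta)=\int\min_{1\le i\le m}C_{\theta_i}(x)\,\mathrm dP(x).$$

Since $C_\theta(x)=-2\int\log p_{(x,\Sigma)}\,\mathrm d\tilde P_{\theta,h}-d\log(2\pi)$, this is Definition 2 of [1], written as a minimisation. For $m=1$,
$$J_P(\mu,\Sigma)=\log\det\Sigma+\mathbb E\,q_\Sigma(X-Y),\tag{1}$$
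where $X\sim P$ and $Y\sim\tilde P_{(\mu,\Sigma),h}$ are independent.

### 3.2 The Gaussian case

**Theorem 2** (Brécheteau [1, Theorem 5]). *Let $m=1$, $h\in[0,1]$ and $P=\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\in\Xi$. Then $J_P$ attains its minimum at*
$$\mu^*=\mu_0,\qquad\Sigma^*=c\,\Sigma_0,\qquad\text{where }c=\frac{d+\mathrm d^2_{\mathcal N(0,I_d),h}(0)}{d}.$$
*For $h<1$ there is no other minimiser. For $h=1$, the criterion does not depend on $\mu$, and $\Sigma^*$ is the only optimal matrix.*

*Proof.* See Section A. □

### 3.3 Interpretation of the proof

Without trimming, one compares expected log-likelihoods by integrating $\varphi\log(p/\varphi)\le p-\varphi$. The right-hand side disappears because the two densities have the same mass.

With trimming, we apply the same inequality to $\max(p,\kappa)$ and $\max(\varphi,\kappa)$, where $\kappa$ is the level at which the true density $\varphi$ is trimmed. If $p$ and $\varphi$ are Gaussian with covariance matrices of equal determinant, a volume-preserving map carries one function to the other. The right-hand side therefore disappears again.

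## 4 The algorithm

For probability measures $R$ and $Q$ with finite second moments, set
$$M(R,Q)=\iint(x-y)(x-y)^T\,\mathrm dR(x)\,\mathrm dQ(y),$$
$$F(R,Q,\Sigma)=\log\det\Sigma+\iint q_\Sigma(x-y)\,\mathrm dR(x)\,\mathrm dQ(y).$$

**Lemma 3.**

*(i) Let $a$ be the mean of $R$. Among the $Q$ with $hQ\le P$, the measure $\tilde P_{(a,\Sigma),h}$ minimises $F(R,Q,\Sigma)$.*

*(ii) If $M=M(R,Q)$ is invertible, it is the only minimiser of $F(R,Q,\cdot)$ on $\Xi$.*

*Proof.* (i) The double integral equals $\int q_\Sigma(x-a)\,\mathrm dR+\int q_\Sigma(y-a)\,\mathrm dQ$. The cases $h=0$ and $h=1$ are then clear. Otherwise, let $t$ be the threshold that defines $\tilde P=\tilde P_{(a,\Sigma),h}$. The signed measure $(q_\Sigma(\cdot-a)-t)(Q-\tilde P)$ is non-negative, and its total mass is $F(R,Q,\Sigma)-F(R,\tilde P,\Sigma)$.

(ii) If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma^{-1/2}M\Sigma^{-1/2}$, then $F=\log\det M+\sum_j(\lambda_j-\log\lambda_j)$. This is minimal exactly when every $\lambda_j$ equals $1$. □

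Applied to $P$ conditioned on each cell of a partition, part (i) shows that nothing is gained by trimming with one matrix and evaluating the likelihood with another. This is Theorem 3 of [1], and the argument is the one given there.

Now let $P$ be the empirical measure of $n$ points and let $h=k/n$, with $1\le k\le n$. We take $\tilde P_{(\mu,\Sigma),h}$ uniform on the $k$ nearest neighbours of $\mu$ for $q_\Sigma$, with ties broken by a fixed rule. Algorithm 1 of [1] repeats three steps.

1. Give each sample point $x$ the smallest label $i$ that minimises $C_{\theta_i}(x)$. Let $R_i$ be uniform on the cell of points labelled $i$.
2. Let the new center $\mu_i'$ be the mean of $R_i$, and set $Q_i=\tilde P_{(\mu_i',\Sigma_i),h}$.
3. Let the new matrix be $\Sigma_i'=M(R_i,Q_i)$.

**Theorem 4.** *Assume that the iterations are well defined, that is, no cell is empty and no matrix is singular. Then $J_P$ never increases, and the codebook is constant after finitely many iterations. If, at the final codebook, the $m$ sets of $k$ nearest neighbours and the best label of each point are unique, then this codebook is a local minimiser of $J_P$.*

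*Proof.* See Section B. □

Theorem 9 of [1] asserts local optimality with no condition on ties, but its proof establishes only monotonicity. Some condition is needed, as Li, Metel and Takeda [9] observed for ordinary Lloyd iterations.

**Example 5.** *Take $d=1$, $m=2$, $k=1$ and the sample $\{-5,0,5,9,10,17\}$. Started from the centers $0$ and $10$ with unit variances, the algorithm stops at a codebook that is not a local minimiser.*

*Proof.* The first cells are $\{-5,0,5\}$ and $\{9,10,17\}$. Their means are $0$ and $12$, with nearest neighbours $0$ and $10$. Both variances become $50/3$, and the next iteration changes nothing.

Now replace the second variance by $t$. Moving the tied point $5$ to the second cell bounds $6J_P$ from above by a constant plus $4\log t+75/t$, with equality at $t=50/3$. The derivative $(4t-75)/t^2$ is negative there. □

## 5 Conclusion and perspectives

The Gaussian optimum of the $m$-PLM follows from the convexity of the exponential and a linear change of variables. The same argument covers other elliptical distributions (Remark 7).

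We have not treated the polygonal lines of [1, Theorem 7]. For them the criterion is unbounded, so optimality has to be understood through a limit of degenerating matrices. It would also be interesting to find an analogue of (4) for $m\ge2$ and well-separated Gaussian mixtures.

## A Proof of Theorem 2

Set $\gamma=\mathcal N(0,I_d)$ and $\delta=\mathrm d^2_{\gamma,h}(0)$, so that $d+\delta=dc$. Suppose first that $0<h<1$. Let $B=\{|y|\le r\}$ be the ball with $\gamma(B)=h$. By definition, $h\delta=\int_B|y|^2\,\mathrm d\gamma$.

**Lemma 6.** *If $S\in\Xi$ has determinant $1$ and $E$ is a Borel set with $\gamma(E)=h$, then*
$$\int_Eq_S\,\mathrm d\gamma\ \ge\ h\delta.\tag{2}$$
*For $S=I_d$, equality holds only if $\gamma(E\triangle B)=0$.*

*Proof.* Put $u(y)=\frac12(r^2-|y|^2)$ and $v(y)=\frac12(r^2-q_S(y))$. Since $\gamma(E)=\gamma(B)$ and $u_+=u\mathbf 1_B$, inequality (2) is equivalent to
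$$\int(v\mathbf 1_E-u_+)\,\mathrm d\gamma\le0.\tag{3}$$
At every point of $\mathbb R^d$,
$$\boxed{\,e^{u}(v\mathbf 1_E-u_+)\ \le\ e^{u_+}(v_+-u_+)\ \le\ e^{v_+}-e^{u_+}.\,}\tag{4}$$
The first inequality reduces to $v\mathbf 1_E\le v_+$ where $u\ge0$, and to $e^uv\mathbf 1_E\le v_+$ where $u<0$. The second says that the exponential lies above its tangent at $u_+$.

Integrate (4) with respect to Lebesgue measure. The function $e^{u_+}-1$ is continuous with compact support, and $e^{v_+}-1$ is its composition with the volume-preserving map $S^{-1/2}$. So the right-hand side has integral zero. Since $e^u$ is a positive multiple of the density of $\gamma$, this gives (3).

If $S=I_d$, the integrand in (3) is $-|u|\mathbf 1_{E\triangle B}$, and $u\ne0$ almost everywhere. This proves the last assertion. □

We may assume that $P=\gamma$. Indeed, let $A=\Sigma_0^{1/2}$ and $Tx=\mu_0+Ax$. The map $T$ sends $\gamma$ to $P$, and $q_{A\Sigma A}(Tx-Ty)=q_\Sigma(x-y)$. Hence it also matches the trimmed distributions, and $J_P(T\mu,A\Sigma A)=J_\gamma(\mu,\Sigma)+\log\det\Sigma_0$.

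Fix $\theta=(\mu,\Sigma)$ and write $\Sigma=sS$ with $s>0$ and $\det S=1$. In (1), $X$ is centered, has covariance $I_d$ and is independent of $Y$. Therefore
$$
\begin{aligned}
J_\gamma(\mu,\Sigma)&=d\log s+\frac{\operatorname{Tr}(S^{-1})+\mathbb E\,q_S(Y)}{s}\\
&\ge d\log s+\frac{d+\delta}{s}
\ =\ d\Big(\log s+\frac cs\Big)\ \ge\ d(\log c+1).
\end{aligned}\tag{5}
$$
Here $\operatorname{Tr}(S^{-1})\ge d$ is the inequality of arithmetic and geometric means, $\mathbb E\,q_S(Y)\ge\delta$ is (2) with $E=E_\theta$, and the last step is $\log(c/s)\le c/s-1$.

At $\theta=(0,cI_d)$ we have $E_\theta=B$, and equality holds throughout (5). Conversely, equality forces $S=I_d$ and $s=c$. Then $E_\theta$ is a ball centered at $\mu$ which, by Lemma 6, agrees with $B$ almost everywhere. So $\mu=0$.

At the endpoints, (5) holds without the lemma, and equality still forces $S=I_d$ and $s=c$. For $h=0$, we have $\mathbb E\,q_S(Y)=q_S(\mu)\ge0=\delta$, with equality exactly when $\mu=0$. For $h=1$, we have $\mathbb E\,q_S(Y)=\operatorname{Tr}(S^{-1})\ge d=\delta$, with equality at $S=I_d$ for every $\mu$. □

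**Remark 7.** Let $0<h<1$, and let $\gamma$ instead have covariance $I_d$ and density $f(|y|^2)$, with $f$ bounded and non-increasing. Set $g(t)=f(r^2-2t)$ and $G(t)=\int_0^tg$ for $t\le r^2/2$. Since $g$ is non-negative and non-decreasing,
$$g(u)(v\mathbf 1_E-u_+)\le g(u_+)(v_+-u_+)\le G(v_+)-G(u_+),$$
which replaces (4). The density is positive on a neighbourhood of $B$, because $h<1$, so the argument for $\mu=0$ also applies. Thus Theorem 2 holds for the image of $\gamma$ under $T$, with $c=1+\mathrm d^2_{\gamma,h}(0)/d$.

## B Proof of Theorem 4

Let $\pi_i$ be the proportion of points in cell $i$, and let $\theta_i'=(\mu_i',\Sigma_i')$. Parts (i), (ii) and again (i) of Lemma 3, followed by the definition of $J_P$, give the monotonicity argument of [1]:
$$
\begin{aligned}
J_P(\boldsymbol\theta)=\sum_i\pi_iF(R_i,\tilde P_{\theta_i,h},\Sigma_i)
&\ge\sum_i\pi_iF(R_i,Q_i,\Sigma_i)\\
&\ge\sum_i\pi_iF(R_i,Q_i,\Sigma_i')\\
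&\ge\sum_i\pi_iF(R_i,\tilde P_{\theta_i',h},\Sigma_i')\ \ge\ J_P(\boldsymbol\theta').
\end{aligned}
$$

The new codebook is determined by the $R_i$ and $Q_i$, for which there are finitely many choices. So $J_P$ is eventually constant, and from then on all four inequalities are equalities. The second gives $\Sigma_i'=\Sigma_i$. The fourth says that the old label of each point is still a best label, so no label can increase. The labels therefore become constant, and so do the centers.

Suppose finally that there are no ties at the last codebook. In a neighbourhood of it, the sets of nearest neighbours do not change. The costs are then continuous, so the cells do not change in a smaller neighbourhood. There, $J_P=\sum_i\pi_iF(R_i,Q_i,\Sigma_i)$ with $\pi_i$, $R_i$ and $Q_i$ fixed. By Lemma 3(ii), this sum is minimal at $\Sigma_i=M(R_i,Q_i)$, which are the final matrices. □
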